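\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dnn}{\mathtt{DNN}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{Deep Ridgelet Transform at Finite Depth:\\
Uniform Convergence Needs Exponential Growth,\\
and Two Generators Attain the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

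\begin{document}
\maketitle

\begin{abstract}
The deep ridgelet transform reconstructs a function in $L^2$ from subnetworks of all depths. We truncate it at depth $L$ and ask for uniform convergence. On a probability space, we bound the Lebesgue constant from below by the logarithm of an isoperimetric ratio of the hidden group. Uniform convergence is therefore impossible for noncompact groups of subexponential growth, and in particular for one generator. With two generators, we construct local binary layers for which the truncated reconstruction is exactly the conditional expectation given the first $2L+1$ input bits. Their subnetworks attain the Kolmogorov width for every modulus of continuity. We also show that the reconstruction formula for all mean-zero functions fails for every finitely generated semigroup with finitely many invertible elements.
\end{abstract}

\section{Introduction}

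A constructive theory of deep networks should say which parameters represent a function, and also what is lost when the depth is limited. \citet{Sonoda2023} answer the first question for \emph{formal deep networks}. They model the hidden layers as a group $G$ of measure-preserving maps of the data domain $X$, fix an output function $\psi$, and solve the DNN equation
\begin{align}
    \dnn_\psi[\gamma] := \int_G \gamma(g)\, \psi\circ g \dd g = f
\end{align}
by the \emph{deep ridgelet transform} $\gamma(g)=\iprod{f,\psi\circ g}$. For a normalized admissible $\psi$, their formula holds in $L^2$ on an irreducible subspace. To pose the second question, let $B_L\subset G$ consist of the compositions of at most $L$ basic layers, and put
\begin{align}
    S_L[f] := \int_{B_L} \iprod{f,\psi\circ g}\, \psi\circ g \dd g .
\end{align}
Suppose that the invariant measure is a probability measure, such as a data distribution, and supply the mean of $f$ as an output bias. Can $\int f+S_L[f]$ converge \emph{uniformly} to \emph{every} continuous $f$, as in classical universal approximation \citep{Cybenko1989}? If so, which groups allow it, and how fast can the convergence be?

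For convergence in $L^2$, much is known. \citet{Fuhr2005} develops reconstruction formulas for reducible representations, and \citet{Sonoda2025a} extend the deep ridgelet transform to joint-equivariant machines. Asking that the subnetworks $\psi\circ g$ form an orthonormal basis of the mean-zero functions is Banach's simple Lebesgue spectrum problem. After partial results such as that of \citet{Guenais1999}, it was recently solved for $G=\ZZ$ by \citet{OpenAI2026}. Thus a single layer and its inverse suffice in $L^2$. None of these results gives uniform convergence or a rate in the depth.

For uniform convergence, the closest results concern general orthonormal systems. \citet{Olevskii1975} and \citet{Bochkarev1975} prove logarithmic lower bounds for the Lebesgue constants of uniformly bounded systems, and \citet{Kwapien1979} treat biorthogonal systems. These bounds concern the maximum or the average over all partial sums. They do not control a prescribed subsequence, such as the one selected by depth. Indeed, the dyadic partial sums of the system of \citet{Walsh1923} converge uniformly. On the side of networks, \citet{Daubechies2022} build a Riesz basis of sawtooth functions from the infinitely generated semigroup of integer dilations, and \citet{Sonoda2025b} relate the growth of $B_L$ to the estimation error. \citet{Bailey2025} study frames generated by semigroups of abstract operators.

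In this study, we prove three results.
\begin{enumerate}
\item \emph{A lower bound.} The Lebesgue constant of $S_L$ is at least $c\log(|B_L|/|B_{L+1}\setminus B_L|)-C$, even if the ridgelet transform uses a different function from the network (Theorem~\ref{thm:lower}). Hence uniform convergence requires exponential growth.
\item \emph{An optimal example.} For an explicit free group of rank two acting on binary sequences, $\int f+S_L[f]$ is the conditional expectation of $f$ given the first $2L+1$ bits (Theorem~\ref{thm:exact}). No linear model with as many features has a smaller worst-case error than the span of these subnetworks (Corollary~\ref{cor:width}).
\item \emph{An obstruction for semigroups.} \citet{Sonoda2023} expect semigroups of layers to behave much like groups. With finitely many generators, however, their formula for all mean-zero functions forces the semigroup to contain an infinite group (Theorem~\ref{thm:semigroup}).
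\end{enumerate}

\section{Technical Backgrounds}

We fix the setting and prepare two lemmas. The first is used for the lower bound, and the second for semigroups.

\paragraph{Notation.}
Throughout, $(X,\mu)$ is a standard probability space, and we write $\mathrm{d}x$ for $\mathrm{d}\mu(x)$. We put $E[f]:=\int_X f\dd x$, regarded as a constant function, and $L^2_0(X):=\ker E$. The operator $f\mapsto\iprod{f,\phi}\phi$ is written $\phi\otimes\phi$. The Haar measure of a set $F$ is $|F|$, and $\sd$ is the symmetric difference.

\subsection{Deep Ridgelet Transform}

Let $G$ be a second countable, unimodular, locally compact group that acts measurably on $X$ and preserves $\mu$. Any countable group with its counting measure is an example. We do not assume that the action is transitive, and the proof of the reconstruction formula by \citet{Sonoda2023} does not need it either. The Koopman operator is $K_g[f]:=f\circ g$.

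For $\psi\in L^2(X)$, put $R_\psi[f](g):=\iprod{f,\psi\circ g}$. We call $\psi$ a \emph{Bessel vector} if $R_\psi:L^2(X)\to L^2(G)$ is bounded. Its adjoint is then $\dnn_\psi$. Every admissible vector in an irreducible subspace is a Bessel vector.

\begin{lemma}\label{lem:kappa}
Let $\psi,\rho$ be Bessel vectors with $\dnn_\psi\circ R_\rho\neq0$. Put $\varphi_\psi:=R_\psi[\psi]$ and $\varphi_\rho:=R_\rho[\rho]$. Then $\kappa:=\iprod{\varphi_\psi,\varphi_\rho}_{L^2(G)}>0$.
\end{lemma}

When $\rho=\psi$, this just says that $\|R_\psi[\psi]\|^2>0$. In general we use the canonical trace of a unimodular group \citep[Section~VII.3]{Takesaki2003}. It is a faithful normal semifinite trace on the group von Neumann algebra. It satisfies $\tr(C_2^*C_1)=\iprod{\varphi_1,\varphi_2}$ whenever $C_i$ is a bounded operator of left convolution by $\varphi_i\in L^2(G)$.

\begin{proof}
Since $\iprod{\psi\circ h,\psi\circ g}=\varphi_\psi(gh^{-1})$, the positive operator $C_\psi:=R_\psi R_\psi^*$ is left convolution by $\varphi_\psi$. The same holds for $\rho$. Hence
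\[
    \kappa=\tr(C_\rho C_\psi)=\tr(C_\psi^{1/2}C_\rho C_\psi^{1/2})\ge0 .
\]
If $\kappa=0$, faithfulness gives $C_\rho^{1/2}C_\psi^{1/2}=0$. Then $R_\psi$ and $R_\rho$ have orthogonal ranges, that is, $\dnn_\psi\circ R_\rho=0$.
\end{proof}

\subsection{Conditional Expectations}

Let $E_1,\dots,E_k$ be conditional expectations onto sub-$\sigma$-algebras. Let $E_j^{\rm at}$ be the orthogonal projection onto the closed span of the indicators of the atoms of the $j$-th $\sigma$-algebra. Thus $E_j^{\rm at}=E_j^{\rm at}E_j$, and $E_j^{\rm at}=0$ if there are no atoms.

\begin{lemma}\label{lem:atoms}
If a linear combination $\sum_j c_jE_j$ has finite rank, then it equals $\sum_jc_jE_j^{\rm at}$.
\end{lemma}

\begin{proof}
Up to null sets, the $j$-th $\sigma$-algebra is generated by a Borel map $\pi_j:X\to[0,1]$. Its atoms are the fibers of positive measure. Disintegrate $\mu$ into probability measures $\mu_{j,z}$ on the fibers, and put
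\[
    \nu_j:=\int\mu_{j,z}\times\mu_{j,z}\dd(\pi_{j*}\mu)(z),
    \qquad\text{so that}\qquad \nu_j(A\times B)=\iprod{E_j1_A,1_B}.
\]
The fibers of positive measure contribute a measure that is absolutely continuous with respect to $\mu\times\mu$, and that represents $E_j^{\rm at}$ in the same way. The rest of $\nu_j$ is carried by the pairs $(x,y)$ lying in a common null fiber. This set is $\mu\times\mu$-null by Fubini's theorem. An operator of finite rank has an $L^2$ kernel, so $\sum_jc_j\nu_j$ is absolutely continuous. Therefore the singular parts cancel.
\end{proof}

\subsection{Walsh Functions}

Let $\FF_2=\{0,1\}$ be the field with two elements, and equip $\FF_2^{\mathbb N}$ with the uniform product measure. A \emph{Walsh function} is $(-1)^{s(x)}$, where $s(x)$ is a sum of finitely many bits of $x$. The $2^n$ Walsh functions of the first $n$ bits form an orthonormal basis of the functions of those bits. The corresponding partial sum of the Walsh series is thus the conditional expectation given the first $n$ bits, which we denote by $P_n$.

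\section{Formal Deep Network of Finite Depth}

We first define the truncation for a general group, and then describe the layers of our example.

\subsection{Truncated Reconstruction}

Let $U$ be a compact symmetric neighborhood of the identity that generates $G$. We regard its elements as single hidden layers. Put $B_L:=U^L$ and $B_0:=\{\id\}$. The \emph{depth} $d(g)$ is the least $L$ with $g\in B_L$. The group has \emph{subexponential growth} if $|B_L|^{1/L}\to1$. Such a group is automatically unimodular, because $Us^L\subset B_{L+1}$ for all $s\in U$.

\begin{definition}[Lebesgue Constant]
For $\psi,\rho\in L^2(X)$ and a compact set $F\subset G$, put
\begin{align}
    k_F(x,y):=\int_F\psi(gx)\overline{\rho(gy)}\dd g,
    \qquad
    \Lambda(F):=\iint_{X\times X}|k_F(x,y)|\dd x\dd y .
\end{align}
The \emph{depth-$L$ reconstruction} is the operator with kernel $k_{B_L}$, namely
\begin{align}
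    S_L[f]:=\dnn_\psi\big[1_{B_L}R_\rho[f]\big].
\end{align}
\end{definition}

The operator in the Introduction is the case $\rho=\psi$. Allowing $\rho\neq\psi$ also covers, for example, reconstruction by the canonical dual frame. We measure the boundary of $F$ by
\begin{align}\label{eq:boundary}
    \beta(F):=\sup_{s\in U}\max\{|sF\sd F|,\ |Fs\sd F|\},
    \qquad\text{so that}\qquad
    \beta(B_L)\le2|B_{L+1}\setminus B_L|.
\end{align}

\subsection{Binary Hidden Layers}\label{sec:layers}

Let $X=\FF_2^{\mathbb N}$, and name the bits of an input $x=(q_0,p_1,q_1,p_2,q_2,\dots)$.

\begin{definition}[Binary Network]\label{dfn:binary}
Define $a,b:X\to X$ by the following rules, where $j\ge1$ and addition is modulo $2$:
\begin{equation}\label{eq:layers}
\begin{aligned}
    a:&\quad q_0'=p_1, & p_j'&=q_{j-1}+p_j+p_{j+1}, & q_j'&=q_{j-1}+p_j,\\
    b:&\quad q_0'=q_0+p_1,\quad & p_j'&=q_j+p_{j+1}, & q_j'&=q_{j-1}+q_j+p_{j+1}.
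\end{aligned}
\end{equation}
We check below that they are invertible. Put
\begin{align}
    G:=\langle a,b\rangle,\qquad
    U:=\{\id,\ a^{\pm1},\ b^{\pm1},\ (ab^{-1})^{\pm1}\},\qquad
    \psi(x)=\rho(x):=(-1)^{q_0}.
\end{align}
\end{definition}

The output function reads one bit. Apart from the rule at the left end, $a$ and $b$ are convolutions modulo $2$. The sum of two bits $s,t$ is $\mathrm{ReLU}(s-t)+\mathrm{ReLU}(t-s)$, so each of them is a fixed convolutional ReLU block on binary inputs.

To analyze these layers, we factor them into involutions acting on linear forms. Let $V_0=\{0,e\}$ be a line over $\FF_2$. For $n\ge1$, let $V_n=\{0,\ell^n_0,\ell^n_1,\ell^n_2\}$ be a plane, so that $\ell^n_0+\ell^n_1+\ell^n_2=0$. Lower indices are read modulo $3$. For each $i$, the vectors
\[
    e,\ \ell^1_i,\ \ell^1_{i+1},\ \ell^2_i,\ \ell^2_{i+1},\ \ell^3_i,\ \dots
\]
form a basis of $W:=\bigoplus_{n\ge0}V_n$. Let $\tau_i$ be the linear involution of $W$ that swaps them in consecutive pairs:
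\begin{align}
    \tau_i:\qquad e\longleftrightarrow\ell^1_i,\qquad \ell^n_{i+1}\longleftrightarrow\ell^{n+1}_i\quad(n\ge1).
\end{align}
It maps $V_n$ into $V_{n-1}\oplus V_{n+1}$, where $V_{-1}=0$. Hence a word $T$ of even length in $\tau_0,\tau_1,\tau_2$ preserves $W_{\rm ev}:=\bigoplus_jV_{2j}$.

Identify $X$ with the space of linear maps $x:W_{\rm ev}\to\FF_2$ through
\[
    q_0=x(e),\qquad p_j=x(\ell_0^{2j}),\qquad q_j=x(\ell_1^{2j}).
\]
An even word $T$ then defines $[T](x):=x\circ T$. This is a continuous automorphism of the compact group $X$, so it preserves $\mu$. Moreover,
\begin{align}\label{eq:dual}
    [T]\circ[T']=[T'T],\qquad \psi\circ[T](x)=(-1)^{x(Te)}.
\end{align}
With the convention $\ell_1^0:=e$, we compute for even $n\ge2$ that
\begin{align*}
    \tau_0\tau_1:&\quad e\mapsto\ell_0^2, & \ell_1^n&\mapsto\ell_1^{n-2}+\ell_0^n, & \ell_2^n&\mapsto\ell_0^{n+2},\\
    \tau_0\tau_2:&\quad e\mapsto e+\ell_0^2, & \ell_0^n&\mapsto\ell_1^n+\ell_0^{n+2}, & \ell_2^n&\mapsto\ell_1^{n-2}.
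\end{align*}
Since $x(\ell_2^{2j})=p_j+q_j$, comparison with \eqref{eq:layers} gives $a=[\tau_0\tau_1]$ and $b=[\tau_0\tau_2]$. It follows that $ab^{-1}=[\tau_2\tau_1]$ and $U=\{[\tau_i\tau_j]\mid 0\le i,j\le2\}$. Call a word \emph{reduced} if adjacent letters differ. Then
\begin{align}\label{eq:ball}
    B_L=\{[T]\mid T\text{ is a reduced word of even length at most }2L\}.
\end{align}

\begin{lemma}\label{lem:tree}
The map $T\mapsto Te$ is a bijection from the reduced words of even length at most $2L$ onto the nonzero vectors of $V_0\oplus V_2\oplus\dots\oplus V_{2L}$.
\end{lemma}

\begin{proof}
We claim that every reduced word of length $n\ge1$ satisfies
\begin{align}\label{eq:leading}
    \tau_{i_n}\cdots\tau_{i_1}e\ \in\ \ell^n_{i_n}+\bigoplus_{m\le n-2}V_m .
\end{align}
This is clear for $n=1$. Suppose it holds for $n$, and let $i\neq i_n$. Then $\ell^n_{i_n}$ is either $\ell^n_{i+1}$ or $\ell^n_{i+1}+\ell^n_i$. The map $\tau_i$ sends $\ell^n_{i+1}$ to $\ell^{n+1}_i$. It sends $\ell^n_i$ and $\bigoplus_{m\le n-2}V_m$ into $\bigoplus_{m\le n-1}V_m$. This proves the claim for $n+1$.

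By \eqref{eq:leading}, the vector $Te$ determines the length of $T$ and its leftmost letter. Applying that letter removes it from the word, so by induction $Te$ determines $T$. Thus the map is injective, and its values are nonzero vectors of the stated space. That space has dimension $2L+1$, and the number of words is
\[
    1+\sum_{m=1}^L3\cdot2^{2m-1}=2^{2L+1}-1 .
\]
Hence the map is also surjective.
\end{proof}

In particular, distinct reduced even words give distinct maps of $X$. So $G$ is isomorphic to the subgroup of even words in $\ZZ/2*\ZZ/2*\ZZ/2$, and it is free on $a$ and $b$.

\begin{remark}
Obtaining an orthonormal orbit by permuting the characters of a compact group is a classical device. For instance, the multiplicative group of a countably infinite field permutes the nonzero elements simply transitively, although that group is never finitely generated. The argument for \eqref{eq:leading} is of ping-pong type, and it is modeled on the Euclidean algorithm for polynomials and the tree of $\mathrm{SL}_2$ \citep[Chapter~II]{Serre1980}. What we need beyond these ideas is that each ball fills a linear subspace exactly.
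\end{remark}

\section{Main Results}

\subsection{Uniform Convergence Needs Exponential Growth}

\begin{theorem}[Isoperimetric Lower Bound]\label{thm:lower}
Suppose (1) $G$ is noncompact and generated by $U$, and (2) $\psi,\rho\in L^2(X)$ are Bessel vectors with $\dnn_\psi\circ R_\rho\neq0$. Then there are constants $c,C>0$ such that every compact $F\subset G$ of positive measure satisfies
\begin{align}
    \Lambda(F)\ \ge\ c\log\frac{|F|}{C\beta(F)} .
\end{align}
\end{theorem}

Thus the reconstruction can be stable in the uniform norm only if one more layer enlarges the pool of subnetworks by a fixed proportion. We assume neither orthogonality, nor boundedness of $\psi$ and $\rho$, nor irreducibility. In particular, the bound applies whenever the theorem of \citet{Sonoda2023} does, for such a group and a probability measure.

As in the arguments of \citet{Olevskii1975} and \citet{Bochkarev1975}, the logarithm comes from comparing $L^2$ and $L^\infty$ norms of blocks at many scales. The new point is to take as blocks the differences between $k_F$ and its translates. These translates all have the same distribution, which yields a bound for each individual set $F$.

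\begin{proof}
Write $k=k_F$ and $\beta=\beta(F)$. For $g\in G$, put
\[
    m:=1_F-1_{Fg},\qquad t=t(g):=|F\sd Fg|=\int_G|m|\dd h=\int_Gm^2\dd h,
\]
and
\begin{align}\label{eq:D}
    D(x,y):=\int_Gm(h)\psi(hx)\overline{\rho(hy)}\dd h=k(x,y)-k(gx,gy).
\end{align}

\emph{Step 1: $D$ is large in $L^2$.} Expand $|D|^2$ as an integral over pairs $(h,uh)$. In the notation of Lemma~\ref{lem:kappa}, this gives
\[
    \|D\|_2^2=\int_G\varphi_\psi(u)\overline{\varphi_\rho(u)}\int_Gm(h)m(uh)\dd h\dd u .
\]
The inner integral equals $t-\frac12\|m(u\,\cdot)-m\|_2^2$. We have $|u^{-1}F\sd F|\le d(u)\beta$, and the same bound holds with $Fg$ in place of $F$. Hence $\|m(u\,\cdot)-m\|_2^2\le4\min\{t,d(u)\beta\}$, and
\[
    \big|\|D\|_2^2-\kappa t\big|\le2\int_G|\varphi_\psi(u)\varphi_\rho(u)|\min\{t,d(u)\beta\}\dd u .
\]
The function $\varphi_\psi\varphi_\rho$ is integrable and $\kappa>0$. By dominated convergence, we can choose $C\ge1$ with $\int_G|\varphi_\psi\varphi_\rho|\min\{1,d(u)/C\}\dd u\le\kappa/4$. This constant does not depend on $F$ or $g$, and
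\begin{align}\label{eq:step1}
    \|D\|_2^2\ge\kappa t/2\qquad\text{whenever }t\ge C\beta .
\end{align}

\emph{Step 2: large values of $D$ contribute little.} Let $t>0$ and $t\ge C\beta$. Put
\[
    Q_\psi(x):=\frac1t\int_G|m(h)||\psi(hx)|^2\dd h,
\]
and define $Q_\rho$ likewise. Let $A:=\max\{\|R_\psi\|^2,\|R_\rho\|^2\}$. Then
\[
    |D(x,y)|\le t\sqrt{Q_\psi(x)Q_\rho(y)},\qquad
    \int_X|D|^2\dd y\le AtQ_\psi(x),\qquad
    \int_X|D|^2\dd x\le AtQ_\rho(y).
\]
The first bound is the Cauchy--Schwarz inequality. The second holds because $\overline{D(x,\cdot)}$ is the image of $h\mapsto m(h)\overline{\psi(hx)}$ under $\dnn_\rho$, and the third is symmetric.

The function $Q_\psi$ is an average of functions with the same distribution as $|\psi|^2$. For $M>0$, Jensen's inequality therefore gives
\[
    \int_{\{Q_\psi>M\}}Q_\psi\dd x\le2\int_X(Q_\psi-M/2)_+\dd x\le2\int_X(|\psi|^2-M/2)_+\dd x .
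\]
Choose $M$, independently of $F$ and $g$, so that the right side and its analogue for $\rho$ are at most $\kappa/(8A)$. The set where $Q_\psi(x)>M$ or $Q_\rho(y)>M$ then contributes at most $\kappa t/4$ to $\|D\|_2^2$. Outside this set, $|D|\le Mt$. By \eqref{eq:step1},
\begin{align}\label{eq:step2}
    \frac{\kappa t}4\le\iint\min\{|D|,Mt\}^2\dd x\dd y\le4\iint\min\{|k|,Mt\}^2\dd x\dd y .
\end{align}
The last inequality uses \eqref{eq:D}, the subadditivity of $z\mapsto\min\{z,Mt\}$, and the invariance of $\mu\times\mu$.

\emph{Step 3: every scale occurs.} We have $t(\id)=0$, and for $s\in U$,
\[
    |t(sg)-t(g)|\le|Fsg\sd Fg|=|Fs\sd F|\le\beta .
\]
Since $G$ is noncompact, there is $g\notin F^{-1}F$, and then $t(g)=2|F|$. In particular $\beta>0$. We may assume $C\beta<|F|$, since otherwise there is nothing to prove. Let $C\beta\le r\le|F|$. Follow a word in $U$ from the identity to such a $g$, and stop at the first element with $t\ge r$. There $t\le r+\beta\le2r$, so \eqref{eq:step2} gives
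\[
    \frac{\kappa r}{16}\le\iint\min\{|k|,2Mr\}^2\dd x\dd y .
\]
Divide by $r^2$ and integrate over $C\beta\le r\le|F|$. Since $\int_0^\infty\min\{z,2Mr\}^2r^{-2}\dd r=4Mz$ for $z\ge0$, we obtain
\[
    \frac\kappa{16}\log\frac{|F|}{C\beta}\le4M\Lambda(F). \qedhere
\]
\end{proof}

\begin{corollary}[Divergence]\label{cor:diverge}
In Theorem~\ref{thm:lower}, suppose further that $X$ is a compact metric space with a Borel probability measure, and that $G$ has subexponential growth. Then $\limsup_{L\to\infty}\|S_L[f]\|_\infty=\infty$ for all $f$ in a residual subset of $C(X)$.
\end{corollary}

This covers iterating one layer and its inverse, as in the example of \citet{OpenAI2026}, and no added regularity of the layer or the output function can help. It also covers infinite nilpotent groups and groups of intermediate growth.

\begin{proof}
Subexponential growth implies $\liminf_L|B_{L+1}|/|B_L|=1$. By \eqref{eq:boundary} and Theorem~\ref{thm:lower}, we get $\limsup_L\Lambda(B_L)=\infty$. The norm of $S_L$ from $C(X)$ to $L^\infty(X)$, which may be infinite, is
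\[
    \operatorname*{ess\,sup}_x\int_X|k_{B_L}(x,y)|\dd y\ge\Lambda(B_L).
\]
Each set $\{f\mid\|S_L[f]\|_\infty\le n\text{ for all }L\ge n\}$ is closed in $C(X)$, because $S_L$ is continuous into $L^2(X)$. It has empty interior, since otherwise these norms would be bounded for $L\ge n$. The complement of the union of these sets is the required residual set.
\end{proof}

\begin{remark}
The logarithm in Theorem~\ref{thm:lower} is sharp. Let $\ZZ$ act on $(\RR/\ZZ)^2$ by the shear $(\theta,z)\mapsto(\theta,z+\theta)$, and take $U=\{0,\pm1\}$ and $\psi=\rho=e^{2\pi iz}$. The orbit is orthonormal, and $|k_{B_L}|$ is the modulus of the Dirichlet kernel at $\theta-\theta'$. So $\Lambda(B_L)\asymp\log L$, while $|B_L|/\beta(B_L)=L+\frac12$.
\end{remark}

\subsection{Two Generators Attain the Optimal Rate}

\begin{theorem}[Reconstruction Formula at Finite Depth]\label{thm:exact}
For the binary network of Definition~\ref{dfn:binary}, every $f\in L^1(X)$ and every $L\ge0$ satisfy
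\begin{align}\label{eq:exact}
    E[f]+\sum_{g\in B_L}R_\psi[f](g)\,\psi\circ g=P_{2L+1}[f].
\end{align}
As $L\to\infty$, the left side converges to $f$ almost everywhere. It converges in $L^p$ if $f\in L^p(X)$ with $1\le p<\infty$, and uniformly if $f\in C(X)$.
\end{theorem}

That is, each additional layer resolves exactly two more bits of the input. The operator in \eqref{eq:exact} preserves positivity and has norm one on every $L^p$. By Corollary~\ref{cor:diverge}, no group with fewer generators can give uniform convergence.

\begin{proof}
By \eqref{eq:dual}, \eqref{eq:ball} and Lemma~\ref{lem:tree}, the map $g\mapsto\psi\circ g$ is a bijection from $B_L$ onto the nonconstant Walsh functions of the $2L+1$ bits $q_0,p_1,q_1,\dots,p_L,q_L$. The term $E[f]$ accounts for the constant one. Hence the left side of \eqref{eq:exact} is the Walsh partial sum $P_{2L+1}[f]$. The convergence statements follow from the martingale convergence theorem and from uniform continuity.
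\end{proof}

To state the rate, let $\eps=(\eps_n)_{n\ge0}$ be any nonincreasing sequence tending to $0$. Let $\calF_\eps$ be the class of real functions with $|f(x)-f(y)|\le\eps_n$ whenever $x$ and $y$ share their first $n$ bits. For a real linear subspace $Y\subset L^\infty(X)$, put
\[
    \mathrm{err}(Y):=\sup_{f\in\calF_\eps}\inf_{h\in Y}\|f-h\|_\infty .
\]
The infimum of $\mathrm{err}(Y)$ over $\dim Y\le N$ is the \emph{Kolmogorov $N$-width} of $\calF_\eps$. Let $Y_L$ be the real span of $1$ and $\{\psi\circ g\mid g\in B_L\}$.

\begin{corollary}[Optimality]\label{cor:width}
Let $N=|B_L|+1=2^{2L+1}$. For every $\eps$,
\begin{align}
    \mathrm{err}(Y_L)=\min_{\dim Y\le N}\mathrm{err}(Y)=\frac{\eps_{2L+1}}2,
    \qquad
    \sup_{f\in\calF_\eps}\big\|f-E[f]-S_L[f]\big\|_\infty\le\eps_{2L+1}.
\end{align}
\end{corollary}

So one fixed set of layers gives the best possible feature space at every depth and for every modulus of continuity. The closed-form ridgelet coefficients lose at most a factor of two.

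\begin{proof}
Put $n=2L+1$. The space $Y_L$ consists of all real functions of the first $n$ bits. On each cell where those bits are fixed, $f\in\calF_\eps$ is within $\eps_n$ of its mean, and within $\eps_n/2$ of the midpoint of its range. This gives both upper bounds.

The lower bound is the usual duality argument for widths \citep{Pinkus1985}, and it works for every $n$. If $\dim Y<2^{n+1}$, some nonzero real function $\phi$ of the first $n+1$ bits is orthogonal to $Y$. The function $f:=\frac12\eps_n\operatorname{sign}\phi$ belongs to $\calF_\eps$. For $h\in Y$,
\[
    \|f-h\|_\infty\|\phi\|_1\ge\iprod{f-h,\phi}=\tfrac12\eps_n\|\phi\|_1 . \qedhere
\]
\end{proof}

For $\eps_n=2^{-\alpha n}$, the binary network reaches error $\delta$ at depth $\frac1{2\alpha}\log_2(1/\delta)+O(1)$. This order is optimal. Any $k$ layers and one output function give at most $(k+1)^L$ subnetworks of depth at most $L$, so the lower bound just proved forces $L\ge\frac1\alpha\log_{k+1}(1/\delta)-O(1)$.

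\begin{remark}[Euclidean inputs]
Interleaving binary digits identifies $X$ with $[0,1]^d$, up to null sets. The layers become volume-preserving bijections, and $\psi$ becomes a threshold function of the first coordinate. For $0<\alpha\le1$, a function that is $\alpha$-H\"older with constant one in the maximum norm lies in $\calF_\eps$ with $\eps_n=2^{-\alpha\lfloor n/d\rfloor}$. The depth-$L$ reconstruction thus has $L^\infty$ error $O(4^{-\alpha L/d})=O(N^{-\alpha/d})$.
\end{remark}

\begin{remark}[Irreducibility]
After adding biases, the example satisfies both hypotheses of the theorem of \citet{Sonoda2023} on the whole of $L^2_0(X)$. Let $\widetilde G=X\rtimes G$ be the group of maps $x\mapsto g(x)+z$. Its Haar measure is the product of $\mu$ and counting measure. A closed subspace invariant under translations is spanned by Walsh functions, and $G$ permutes the nonconstant ones transitively. Hence $\widetilde G$ is irreducible on $L^2_0(X)$. The subnetworks are $\psi(z)\,\psi\circ g$, so $\|R_\psi[\psi]\|_{L^2(\widetilde G)}=1$. With the layers $X\times U$, the operators $S_L$ are unchanged.
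\end{remark}

\subsection{Invertible Layers Cannot Be Dropped}

Let $X$ be nonatomic, and let $T_1,\dots,T_k:X\to X$, with $k\ge1$, be measure-preserving maps that need not be invertible. We identify maps that agree almost everywhere. Let $\calS$ be the semigroup they generate, including the identity. There are two natural substitutes for the Haar measure. One is counting measure on $\calS$. The other gives each layer a weight $\omega_i>0$, and each word $w=i_1\cdots i_n$ the weight $\omega_w:=\omega_{i_1}\cdots\omega_{i_n}$. We write $T_w:=T_{i_1}\circ\dots\circ T_{i_n}$ and include the empty word.

\begin{theorem}[Semigroups]\label{thm:semigroup}
Let $\psi\in L^2(X)$, and understand the sums below weakly.
\begin{enumerate}
\item If $\sum_{s\in\calS}\iprod{f,\psi\circ s}\,\psi\circ s=f-E[f]$ for all $f\in L^2(X)$, then the group $\calS^\times$ of invertible elements of $\calS$ is infinite.
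\item There are no weights for which $\sum_w\omega_w\iprod{f,\psi\circ T_w}\,\psi\circ T_w=f-E[f]$ for all $f\in L^2(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $s\in\calS$, the operator $E_s:=K_sK_s^*$ is the conditional expectation onto the $\sigma$-algebra generated by $s$. This $\sigma$-algebra has no atoms, and
\begin{align}\label{eq:conj}
    K_s(\id-E)K_s^*=E_s-E .
\end{align}

(1) Put $\psi_t:=\psi\circ t$, so that $\sum_t\psi_t\otimes\psi_t=\id-E$. In particular, $\calS$ is infinite, and the $\psi_t$ together with $1$ span a dense subspace. Since $s$ preserves $\mu$, the equality $ts=t's$ implies $t=t'$. Thus \eqref{eq:conj} gives
\[
    \sum_{t\in\calS s}\psi_t\otimes\psi_t=E_s-E,
    \qquad
    \sum_{t\notin\calS s}\psi_t\otimes\psi_t=\id-E_s .
\]
All summands are positive, and the right sides are orthogonal projections. Hence
\begin{align}\label{eq:eigen}
    E_s\psi_t=\psi_t\quad(t\in\calS s),\qquad E_s\psi_t=0\quad(t\notin\calS s).
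\end{align}
As $E_s1=1$ too, the operators $E_s$ commute.

Suppose that $\calS^\times$ is finite. Then $Z:=\{T_iu\mid T_i\notin\calS^\times,\ u\in\calS^\times\}$ is finite and nonempty. Every noninvertible element lies in $\calS z$ for some $z\in Z$, as we see from the rightmost noninvertible letter of a word for it. No invertible element does. Indeed, otherwise $vz=\id$ for some $v\in\calS$. Cancelling $z$ in $zvz=z$ gives $zv=\id$, which would make $z$, and hence $T_i$, invertible.

Put $\Pi:=\prod_{z\in Z}(\id-E_z)$. By \eqref{eq:eigen}, it annihilates $1$ and all $\psi_t$ with $t\notin\calS^\times$. So $\Pi$ has finite rank. Also $E_z\psi=0$ for $z\in Z$, so $\Pi\psi=\psi$. Now expand
\[
    \Pi=\sum_{J\subset Z}(-1)^{\#J}E_J,\qquad E_J:=\prod_{z\in J}E_z .
\]
By commutativity, $E_J$ is the conditional expectation onto an intersection of completed $\sigma$-algebras. Since $X$ is nonatomic, $E_\emptyset^{\rm at}=0$. For $J\neq\emptyset$, we have $E_J^{\rm at}\psi=E_J^{\rm at}E_J\psi=0$. Lemma~\ref{lem:atoms} yields $\psi=\Pi\psi=0$, a contradiction.

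(2) Suppose that the formula holds. Separate the empty word, and group the other words by their rightmost letter. By \eqref{eq:conj},
\[
    \id-E=\psi\otimes\psi+\sum_i\omega_i(E_{T_i}-E).
\]
Hence $\id-\sum_i\omega_iE_{T_i}$ has finite rank, and it vanishes by Lemma~\ref{lem:atoms}. Applying it to $1$ gives $\sum_i\omega_i=1$. The display then reduces to $\psi\otimes\psi=0$, a contradiction.
\end{proof}

\begin{remark}
Both finite generation and invariance of the measure matter. On the circle, the maps $x\mapsto nx$ with $n\in\ZZ\setminus\{0\}$ and $\psi=e^{2\pi ix}$ satisfy the formula in (1) with only two invertible elements. On $[0,1]$, take the layers $\min\{2x,1\}$ and $\max\{2x-1,0\}$, which do not preserve the measure. They satisfy the formula in (2) with $\omega_1=\omega_2=2$ if $\psi$ is the Haar wavelet, set to zero at both endpoints.
\end{remark}

\section{Discussion}

We have shown how far the deep ridgelet transform can be strengthened on a probability space. Its $L^2$ identity on an irreducible subspace can become an exact identity at every depth, valid for all integrable functions, with uniform convergence at the optimal rate for continuous ones. Two generators suffice for this, and one does not. The group must grow exponentially, and finitely many noninvertible measure-preserving layers cannot take its place. The growth of the hidden group, which plays no part in the argument by Schur's lemma, thus limits the sense in which the formula can converge.

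The results have limits. The binary layers are local and continuous on sequences, but discontinuous on the cube, where we obtain optimal rates only for smoothness $\alpha\le1$. We do not know whether continuous layers on a connected domain can give uniform convergence, or whether an amenable group of exponential growth can. Theorem~\ref{thm:lower} concerns sharp truncation, and does not exclude Fej\'er-type averaging over the depth. Theorem~\ref{thm:semigroup} treats the case $\rho=\psi$, and leaves open reconstruction from frames that are not tight.

\end{document}
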